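# Minimizing Subsidies in Envy-Free House Allocation with Many Agent Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In house allocation, each of $n$ agents receives one of $m$ houses, and envy can be removed by paying subsidies. Dai, Li, Wu and Zhang (2026) computed the minimum total subsidy in polynomial time for two types of agents with general utilities, and left the case of more types open. We give an exact algorithm that uses $O(m^{k+1}\log m)$ arithmetic operations for every fixed number $k$ of types. The problem is W[1]-hard even when parameterized by $n$, and under the Exponential Time Hypothesis the exponent cannot be reduced to $o(k)$. Nevertheless, a $(1+\varepsilon)$-approximation can be found in time $(39/\varepsilon)^k$ times a polynomial. For unbounded $k$, we obtain a polynomial-time $O(k/\log k)$-approximation. This ratio cannot be improved by any computable nondecreasing unbounded factor unless Clique has a randomized fixed-parameter algorithm. Finally, for binary utilities, we raise the known inapproximability from order $n^{1/4}$ to $n^{1-\varepsilon}$, under the same Dense versus Random conjecture.

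## 1 Introduction

House allocation models the assignment of dormitory rooms, offices or public housing to people who each need a single unit. A standard fairness requirement is envy-freeness (EF): nobody should prefer another person's house to her own. This requirement cannot always be met, although Gan et al. [11] showed how to decide in polynomial time whether it can.

Subsidies remove the obstacle. By a characterization of Halpern and Shah [13], every instance has an allocation that becomes envy-free after suitable payments. Choo et al. [6] proved that minimizing the total payment is NP-hard. They solved the cases of identical utilities and of constant $m-n$, and asked about approximation.

Dai et al. [9] studied instances in which the agents fall into a few *types*, with one utility function per type. They gave a fixed-parameter algorithm for $k$ types with binary utilities and an $O(m^7)$-time algorithm for two types with general utilities. They also showed that binary instances are NP-hard. Their two-type algorithm orders the houses by the difference of two utilities, an order with no counterpart for three types, and they left the extension open. This leads to our question:

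> *With general utilities, how does the difficulty of minimizing subsidies, exactly or approximately, grow with the number of types?*

### 1.1 Our Contributions

Utilities are general unless stated otherwise, and $|\mathcal I|$ denotes the input length.

**Polynomial Time Algorithm.** For $k$ types, we find an optimal outcome with $O((2k)^{k+1}m^{k+1}\log m)$ arithmetic operations (Theorem 3.3). This resolves the open problem of [9] for every fixed $k$. For two types it lowers $O(m^7)$ to $O(m^3\log m)$.

**Parameterized Hardness.** The problem is W[1]-hard with respect to $n$, and hence with respect to $k$. Under the Exponential Time Hypothesis (ETH), it has no $f(k)|\mathcal I|^{o(k)}$-time algorithm (Theorem 3.6). Under these assumptions, therefore, the fixed-parameter result of [9] does not extend to general utilities.

**Fixed Parameter Approximation.** That result does extend if an arbitrarily small loss is allowed. For every integer $1\le r\le k$ and $\varepsilon\in(0,1]$, we achieve ratio $(1+\varepsilon)r$ in time $(39/\varepsilon)^{\lceil k/r\rceil}\operatorname{poly}(|\mathcal I|,1/\varepsilon)$ (Theorem 4.3). Taking $r=1$ gives an approximation scheme. Taking $r\approx k/\log k$ gives a polynomial-time $O(k/\log k)$-approximation, and thus an $O(n/\log n)$-approximation for all instances.

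**Approximation Hardness.** No polynomial-time algorithm improves on $k/\log k$ or $n/\log n$ by a computable nondecreasing unbounded factor, unless Clique has a randomized fixed-parameter algorithm. Assuming only $\mathrm{FPT}\ne\mathrm{W}[1]$, we exclude ratios $k^{1-\varepsilon}$ and $n^{1-\varepsilon}$ (Theorem 4.8). For binary utilities, Dai et al. derived hardness of order $n^{1/4}$ from the hypergraph Dense versus Random conjecture. We obtain $n^{1-\varepsilon}$ from the same conjecture (Theorem 5.3).

### 1.2 Other Related Works

Kamiyama et al. [14] studied the approximability of maximizing the number of non-envious agents without money. When agents receive bundles of goods, Caragiannis and Ioannidis [3] studied additive approximations of the minimum subsidy. In that setting, Bredereck et al. [2] enumerated per-type utility vectors to obtain a pseudopolynomial algorithm for constantly many types of agents and goods. Teh et al. [19] studied online house allocation with subsidies, and priced houses using predicted final utilities, much as we do in Section 3.1.

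Several of our tools have earlier sources. The descending procedure in Section 4.1 follows the pattern of the auction of Demange et al. [10] and the elimination algorithm of Gan et al. [11]. Grouping to trade time for approximation appears in Cygan et al. [8]. Our inapproximability proof combines encoding by dispersers, as used by Umans [20], with perfect hashing, as used by Marx [15] for monotone circuits. The difficulty of detecting small non-expanding sets, which underlies Section 5, was proposed as a cryptographic assumption by Applebaum et al. [1].

## 2 Preliminaries

An instance $\mathcal I$ has agents $N$, houses $H$ with $|H|=m\ge n=|N|$, and nonnegative rational utilities $v_i(h)$. By scaling, we take the utilities to be integers, with maximum $v_{\max}$. The set of types is $K=[k]$. Type $t$ consists of $n_t\ge1$ agents with the common utility function $v_t$. Logarithms have base two.

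An *allocation* $\mathbf A$ gives each agent $i$ a house $A_i$, with no house used twice. An *outcome* $(\mathbf A,\mathbf P)$ also specifies subsidies $p_i\ge0$.

**Definition 2.1 (EF Outcome).** An outcome is *envy-free* if $v_i(A_i)+p_i\ge v_i(A_j)+p_j$ for all $i,j\in N$. An allocation is *EFable* if it belongs to some EF outcome.

We write $\mathrm{OPT}$ for the least total subsidy of an EF outcome. An approximation algorithm must return an exactly envy-free outcome; only its total subsidy is approximate.

The *envy graph* of $\mathbf A$ has arc weights $w(i,j)=v_i(A_j)-v_i(A_i)$. Let $\ell(i)$ be the largest weight of a simple path starting at $i$, where the empty path is allowed.

**Theorem 2.2 (Halpern and Shah [13]).** *An allocation is EFable if and only if it maximizes total utility among reassignments of its houses, and if and only if its envy graph has no positive cycle. In that case, $p_i=\ell(i)$ is the coordinatewise least subsidy vector that makes it EF, and can be computed in polynomial time.*

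These least subsidies are integers. They are at most $v_{\max}$, since every nonempty simple path can be closed into a cycle by an arc of weight at least $-v_{\max}$. Hence $\mathrm{OPT}$ is an integer between $0$ and $nv_{\max}$.

Most of our reductions start from Multicolored Clique. Its input is a graph with $\nu$ vertices, whose vertex set $V$ is partitioned into independent sets $V_1,\dots,V_\kappa$, and the question is whether it has a clique of size $\kappa$. We may assume that $\kappa\ge2$ and that every two parts are joined by an edge. The problem is equivalent to Clique under parameterized reductions, is W[1]-hard in $\kappa$, and has no $f(\kappa)\nu^{o(\kappa)}$-time algorithm under ETH [4, 7]. Throughout, $f$ denotes a computable function.

## 3 A Bounded Number of Types

### 3.1 Structural Properties

In an EF outcome, all agents of type $t$ have the same final utility $u_t=v_t(A_i)+p_i$. We call $u=(u_t)_{t\in K}$ the *utility vector* of the outcome. For any $u\in\mathbb R^k$, define
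$$\pi_u(h)=\min_{t\in K}\bigl(u_t-v_t(h)\bigr).$$
This is the largest payment that can accompany $h$ without causing envy. Let $G_u$ be the bipartite graph that joins an agent of type $t$ to a house $h$ when
$$u_t-v_t(h)=\pi_u(h)\ge0.$$
Such an edge has *cost* $\pi_u(h)$.

**Lemma 3.1.** *The pair $(\mathbf A,\mathbf P)$ is an EF outcome with utility vector $u$ if and only if $\mathbf A$ is an $N$-saturating matching of $G_u$ and $p_i=\pi_u(A_i)$ for all $i$.*

*Proof.* Both conditions say the following for each agent $i$, of type $t$: we have $p_i=u_t-v_t(A_i)\ge0$, and $p_i\le u_s-v_s(A_i)$ for every type $s$. ∎

Introduce an auxiliary index $0$ with $u_0=0$ and $v_0\equiv0$.

**Lemma 3.2.** *Let $u$ be the utility vector of an optimal outcome. There are a tree on $K\cup\{0\}$ rooted at $0$ and houses $(h_t)_{t\in K}$ such that, whenever $s$ is the parent of $t$,*
$$u_t=u_s-v_s(h_t)+v_t(h_t).\tag{1}$$

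*Proof.* Grow a tree from $\{0\}$, attaching $t$ to a node $s$ whenever some house satisfies (1). Suppose that the process stops with a nonempty set $Y$ of types outside the tree.

Consider an agent of type $t\in Y$. Her subsidy is positive, since otherwise her own house would satisfy (1) with $s=0$. She also strictly prefers her house and subsidy to those of any agent $j$ of a type $s\notin Y$, since equality would give (1) with the house $A_j$. We can therefore lower the subsidies of all agents with types in $Y$ by the same small amount without creating envy. This contradicts optimality. ∎

### 3.2 The Exact Algorithm

**Algorithm 1: Minimum Subsidy for $k$ Types**

1. Enumerate all choices of a parent and a house for each type, discarding those that do not form a tree rooted at $0$.
2. For each choice, compute $u$ from (1). Find the least cost of an $N$-saturating matching of $G_u$, if there is one.
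3. Return a cheapest matching over all choices, with subsidies $\pi_u(A_i)$.

**Theorem 3.3.** *Algorithm 1 returns a minimum-subsidy EF outcome and can be implemented with $O((2k)^{k+1}m^{k+1}\log m)$ arithmetic operations.*

*Proof.* Correctness follows from Lemmas 3.1 and 3.2. There are at most $(km)^k$ choices in Step 1.

Fix $u$. The sets of houses that can be matched in $G_u$ are the independent sets of a transversal matroid, and the cost of an edge depends only on its house. Step 2 can therefore use the matroid greedy algorithm and check whether the resulting basis has size $n$.

Let $K_u(h)$ be the set of types adjacent to $h$. By Hall's theorem, a set $S$ of houses is independent exactly when
$$|\{h\in S:K_u(h)\subseteq X\}|\le\sum_{t\in X}n_t\qquad\text{for all }X\subseteq K.$$
Maintaining these $2^k$ counts implements Step 2 in $O(m\log m+k2^km)$ operations. The matching itself is constructed only for the best choice, by $n$ augmentations in a flow network with $O(km)$ arcs. ∎

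### 3.3 Hardness

An agent who envies a house might simply take it, which complicates reductions. We prevent this by using at least two agents of every type and giving each unintended house an isolated value. The following intermediate problem packages this device.

**Definition 3.4 (Option System).** Each *player* $t$ has a demand $d_t\ge1$ and her own set of at least $d_t$ *options*. An option $o$ of $t$ has an integer level $\lambda(o)\ge1$ and an integer cost $c(o)\ge0$. It also has an integer *requirement* $\rho_s(o)\ge1$ for every player $s\ne t$, equal to $1$ unless specified. An option with positive cost must be its player's only option at that level.

A *selection* chooses, for each player $t$, a level $\lambda_t$ and $d_t$ distinct options of that level. Every chosen option $o$ must satisfy $\rho_s(o)\le\lambda_s$ for all other players $s$. The cost of a selection is the sum of the costs of its options.

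**Lemma 3.5.** *Given an option system and an integer $\gamma$ at least as large as every option cost, one can construct in polynomial time an instance with one type of $2d_t$ agents for each player $t$, such that:*

1. *a selection of cost $C$ yields an EF outcome with total subsidy $C$;*
2. *an EF outcome with total subsidy at most $\gamma$ yields a selection of cost at most $\gamma$.*

The proof is in Appendix A.

**Theorem 3.6.** *Deciding whether $\mathrm{OPT}\le\gamma$ is W[1]-hard with respect to $n$. Under ETH, there is no exact algorithm with running time $f(k)|\mathcal I|^{o(k)}$, and no $(1+\varepsilon)$-approximation scheme with running time $f(k)(|\mathcal I|/\varepsilon)^{o(k)}$.*

*Proof.* Take an instance of Multicolored Clique and identify $V$ with $[\nu]$. Set $\gamma=\kappa(\nu+1)$ and create the following players.

- For each $i\in[\kappa]$, players $i^+$ and $i^-$ have demand $1$. Each has one option of level $a$ and cost $a$ for every $a\in[\nu]$.
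- For each $i\in[\kappa]$, player $i^0$ has demand $1$ and one option for every $a\in V_i$. This option requires level $a$ from $i^+$ and level $\nu+1-a$ from $i^-$.
- A collector has demand $\binom\kappa2$ and one option for every edge. This option imposes the requirements just described for both of its endpoints.

All options of the players $i^0$ and of the collector have level $1$ and cost $0$.

A clique $a_1,\dots,a_\kappa$ with $a_i\in V_i$ gives a selection of cost $\gamma$, with $\lambda_{i^+}=a_i$ and $\lambda_{i^-}=\nu+1-a_i$.

Conversely, take a selection of cost at most $\gamma$, and let $a_i$ be the option of $i^0$. Then $\lambda_{i^+}\ge a_i$ and $\lambda_{i^-}\ge\nu+1-a_i$, and the cost bound makes all these inequalities tight. An endpoint $a\in V_i$ of a chosen edge must satisfy both $a\le a_i$ and $a\ge a_i$. Thus the collector has $\binom\kappa2$ distinct edges on $a_1,\dots,a_\kappa$, which form a clique.

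Lemma 3.5 produces an instance of size $\operatorname{poly}(\nu)$ with $k=3\kappa+1$ and $n=\kappa^2+5\kappa$. This proves the claims about exact algorithms. Since $\mathrm{OPT}$ is an integer, an approximation with $\varepsilon=1/(\gamma+1)$ also decides whether $\mathrm{OPT}\le\gamma$. ∎

## 4 An Arbitrary Number of Types

**General Idea.** We show that it is enough to know roughly how much money each type receives in an optimal outcome. Given such budgets, a suitable utility vector can be found by a descending search. Approximation then reduces to guessing the budgets, which we do for groups of types.

### 4.1 Instances with Budgets

Fix nonnegative integer budgets $B_t$. Write $B(X)=\sum_{t\in X}B_t$ and $B=B(K)$. An outcome *respects the budgets* if the agents of each type $t$ receive at most $B_t$ in total. Let
$$\mathcal U_t=\{v_t(h)+j: h\in H,\ j\in\{0,\dots,B_t\}\}.$$

For $X\subseteq K$, consider the matchings of $G_u$ that use only agents with types in $X$. Charge such a matching its cost, plus $B+1$ for each of these agents that it leaves unmatched. Let $c_u(X)$ be the least charge, and define
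$$g_u(X)=B(X)-c_u(X).$$

**Algorithm 2: Descending Search with Budgets**

1. Set $u_t=\max\mathcal U_t$ for every $t$.
2. If $c_u(K)\le B$, return a matching attaining $c_u(K)$, with subsidies $\pi_u(A_i)$.
3. Find a minimizer $X$ of $g_u$ of least cardinality.
4. For each $t\in X$, replace $u_t$ by the next smaller element of $\mathcal U_t$, and report failure if there is none. Go to Step 2.

**Lemma 4.1.** *Algorithm 2 runs in time $\operatorname{poly}(|\mathcal I|,B)$. It either fails or returns an EF outcome with total subsidy at most $B$. It does not fail if some EF outcome respects the budgets.*

*Proof.* A matching with charge at most $B$ leaves no agent unmatched. By Lemma 3.1, any returned outcome is therefore as claimed.

Give each edge of $G_u$ at house $h$ the weight $B+1-\pi_u(h)$. Let $\mu_u(X)$ be the maximum weight of a matching that uses only agents with types in $X$. Then
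$$g_u(X)=B(X)-(B+1)\sum_{t\in X}n_t+\mu_u(X).$$
The maximum weight of a bipartite matching is a submodular function of the set of available vertices on one side [17]. Hence $g_u$ is submodular, and it is integer-valued. Step 3 amounts to minimizing the submodular function $(k+1)g_u(X)+|X|$, which takes polynomial time [16]. In that step $g_u(K)<0=g_u(\varnothing)$, so $X$ is nonempty. The number of iterations is thus at most $\sum_t|\mathcal U_t|\le m(B+k)$.

Now suppose that an EF outcome $(\mathbf A^*,\mathbf P^*)$ respects the budgets. By Theorem 2.2, we may take its subsidies to be integers. Its utility vector then satisfies $u_t^*\in\mathcal U_t$ for all $t$. We show that the algorithm maintains $u\ge u^*$, which holds initially.

Let $Z=\{t:u_t=u_t^*\}$. Consider an agent $i$ of type $t\in Z$, and let $h=A_i^*$. For every type $s$,
$$u_s-v_s(h)\ \ge\ u_s^*-v_s(h)\ \ge\ p_i^*\ =\ u_t-v_t(h),$$
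and the first inequality is strict if $s\notin Z$. Consequently, $(i,h)$ is an edge of $G_u$ of cost $p_i^*$, and $h$ is not adjacent to any type outside $Z$.

We can therefore add the assignments of $\mathbf A^*$ for the types in $X\cap Z$ to any matching for $X\setminus Z$. This gives
$$c_u(X)\le c_u(X\setminus Z)+B(X\cap Z),$$
that is, $g_u(X\setminus Z)\le g_u(X)$. The choice of $X$ forces $X\cap Z=\varnothing$. Every $t\in X$ thus has $u_t>u_t^*$, so Step 4 does not fail and preserves $u\ge u^*$. ∎

### 4.2 The Approximation Algorithm

Algorithm 2 is efficient only for small budgets. The next lemma, proved in Appendix B, allows us to round utilities and then restore exact envy-freeness.

**Lemma 4.2.** *Let $v$ and $v'$ be rational utility profiles with $|v_i(h)-v_i'(h)|\le1$ for all $i,h$. From an EF outcome for $v'$ with total subsidy $C$, one can compute in polynomial time an EF outcome for $v$ with total subsidy at most $C+2n^2$.*

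**Algorithm 3: Approximation with Parameters $r$ and $\varepsilon$**

1. Run Algorithm 2 with zero budgets, and return its outcome if it succeeds.
2. Split $K$ into $L=\lceil k/r\rceil$ groups of at most $r$ types each.
3. For every power of two $Q$ with $1\le Q<2nv_{\max}$, set $\delta=\varepsilon Q/(10Ln^2)$ and $v'=\lfloor v/\delta\rfloor$. For every $z\in\mathbb Z_{\ge0}^L$ with $\sum_jz_j\le13L/\varepsilon$, do the following:
   - Run Algorithm 2 on $v'$, giving each type in group $j$ the budget $n^2z_j$.
   - If it succeeds, use Lemma 4.2 to obtain an EF outcome for $v/\delta$, and multiply its subsidies by $\delta$.
4. Return the cheapest outcome found.

**Theorem 4.3.** *For every integer $1\le r\le k$ and rational $\varepsilon\in(0,1]$, Algorithm 3 returns an EF outcome with total subsidy at most $(1+\varepsilon)r\cdot\mathrm{OPT}$ in time $(39/\varepsilon)^{\lceil k/r\rceil}\operatorname{poly}(|\mathcal I|,1/\varepsilon)$.*

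*Proof.* Every outcome produced is EF for $v$, and Step 1 handles the case $\mathrm{OPT}=0$. Otherwise, consider the value of $Q$ with $\mathrm{OPT}\le Q<2\,\mathrm{OPT}$.

Applying Lemma 4.2 from $v/\delta$ to $v'$ gives an EF outcome for $v'$ with total subsidy at most $\mathrm{OPT}/\delta+2n^2$. Let $P_j$ be the amount that it pays to group $j$, and put $z_j=\lceil P_j/n^2\rceil$. Then
$$n^2\sum_jz_j\le\frac{\mathrm{OPT}}\delta+3Ln^2\le\frac{13Ln^2}{\varepsilon},$$
so the algorithm tries this vector $z$. The outcome for $v'$ respects the corresponding budgets, whose sum is at most $rn^2\sum_jz_j$. By Lemmas 4.1 and 4.2, this iteration produces total subsidy at most
$$\delta\left(r\Bigl(\frac{\mathrm{OPT}}\delta+3Ln^2\Bigr)+2n^2\right)\le r\bigl(\mathrm{OPT}+5Ln^2\delta\bigr)=r\Bigl(\mathrm{OPT}+\frac{\varepsilon Q}2\Bigr)\le(1+\varepsilon)r\cdot\mathrm{OPT}.$$

There are polynomially many values of $Q$, and all budgets are polynomial in $n$ and $1/\varepsilon$. The number of vectors $z$ is
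$$\binom{\lfloor13L/\varepsilon\rfloor+L}{L}\le(14e/\varepsilon)^L\le(39/\varepsilon)^L.\qquad∎$$

**Corollary 4.4.** *A $(1+\varepsilon)$-approximation can be computed in time $(39/\varepsilon)^k\operatorname{poly}(|\mathcal I|,1/\varepsilon)$. For every fixed $\eta\in(0,1]$, ratio $\max\{1,\eta k/\log k\}$ can be achieved in polynomial time on instances with $k\ge2$.*

*Proof.* The first claim is the case $r=1$. For the second, if $\eta k/\log k<2$, then $k$ is bounded in terms of $\eta$ and Theorem 3.3 applies. Otherwise, take $\varepsilon=1$ and $r=\lfloor\eta k/(2\log k)\rfloor$. Then $k/r\le4\log k/\eta$, so the running time is polynomial. ∎

### 4.3 Hardness

To match Corollary 4.4, we represent each vertex of a graph by a small set of switches. Turning on a switch costs one unit. A cheap solution then makes only a few vertices available, and these can be identified by short hash values.

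**Definition 4.5 (Safe Encoding).** An *encoding* of $V$ with parameters $(W,d,T,R)$ consists of sets $\Gamma(x)\subseteq[W]$ of size at most $d$, for $x\in V$, and maps $\varphi_1,\dots,\varphi_T:V\to[R]$. For $X\subseteq[W]$, let $V(X)=\{x:\Gamma(x)\subseteq X\}$. The encoding is *$\gamma$-safe* if, for every $X$ with $|X|\le\gamma$, some $\varphi_s$ is injective on $V(X)$.

**Lemma 4.6.** *Given a Multicolored Clique instance, an encoding of its vertices and an integer $1\le\gamma\le W$, one can construct in time $\operatorname{poly}(\nu,W,T,R^\kappa)$ an instance with $k=W+T\binom\kappa2$ and $n=2k$ such that:*

1. *if the graph has a $\kappa$-clique, then $\mathrm{OPT}\le\kappa d$;*
2. *if it has none and the encoding is $\gamma$-safe, then $\mathrm{OPT}>\gamma$.*

*Proof.* We describe an option system with all demands equal to $1$ and apply Lemma 3.5. Fix a bijection $\operatorname{ind}:[R]^\kappa\to[R^\kappa]$.

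Each $w\in[W]$ is a *switch*. It has one option of level $1$ and cost $0$, and one of level $2$ and cost $1$.

For each $s\in[T]$ and $1\le i<j\le\kappa$, there is a *checker* $(s,i,j)$. Her options are the triples $(y,x,x')$ such that $y\in[R]^\kappa$, the vertices $x\in V_i$ and $x'\in V_j$ are adjacent, and
$$\varphi_s(x)=y_i,\qquad\varphi_s(x')=y_j.$$
Such an option has level $\operatorname{ind}(y)$ and cost $0$. It requires level $2$ from each switch in $\Gamma(x)\cup\Gamma(x')$. It also requires level $\operatorname{ind}(y)$ from every other checker with the same $s$.

Given a clique $x_1,\dots,x_\kappa$ with $x_i\in V_i$, put exactly the switches in $\bigcup_i\Gamma(x_i)$ at level $2$. Let checker $(s,i,j)$ choose $(y^s,x_i,x_j)$, where $y^s=(\varphi_s(x_1),\dots,\varphi_s(x_\kappa))$. This is a selection of cost at most $\kappa d$.

Conversely, suppose that the encoding is $\gamma$-safe and some selection has cost at most $\gamma$. Let $X$ be its set of switches at level $2$, and choose $s$ with $\varphi_s$ injective on $V(X)$. The checkers with index $s$ each require the others to have at least their own level. Hence they all choose the same vector $y$. Every vertex of $V_i$ occurring in their options lies in $V(X)$ and has hash value $y_i$, so there is only one such vertex. The resulting $\kappa$ vertices are pairwise adjacent. ∎

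The encodings that we need are constructed in Appendix B.

**Lemma 4.7.**

(a) *Let $W$ be the least power of two with $W^\kappa\ge\nu$, and suppose $W\ge4$. One can sample in polynomial time an encoding with $d=\lceil\log\nu\rceil+2$, $T=(\kappa+1)W$ and $R=W^3$ that is $(W/2)$-safe with probability at least $2/3$.*

(b) *Fix an integer $b\ge1$, suppose $\nu\ge4$, and let $\theta=\lceil\log\nu\rceil^b$. One can construct deterministically in polynomial time a $\theta^b$-safe encoding with $\theta^b\le W=O(\theta^{b+3})$, $d=O(\theta^2)$, $T=O(\theta^{b+2})$ and $R=2^{O((\log\log\nu)^2)}$. The constants depend only on $b$.*

**Theorem 4.8.** *The following hold even when every type has exactly two agents, and also with $n$ in place of $k$.*

(a) *Let $\omega$ be computable, nondecreasing and unbounded. If a polynomial-time algorithm achieves ratio $k/(\omega(k)\log k)$ for all sufficiently large $k$, then Clique has a bounded-error randomized fixed-parameter algorithm.*

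(b) *If a polynomial-time algorithm achieves ratio $k^{1-\varepsilon}$ for some fixed $\varepsilon\in(0,1)$, then $\mathrm{FPT}=\mathrm{W}[1]$.*

*Proof.* In both parts, we build the instance of Lemma 4.6, run the assumed algorithm, and accept if its total subsidy is at most $\gamma$. If there is no clique and the encoding is safe, we reject. It remains to check the running time and to show that we accept when there is a clique. We may assume that $\nu$ exceeds any given computable function of $\kappa$, since smaller inputs can be solved by exhaustive search.

(a) Use Lemma 4.7(a) with $\gamma=W/2$. Since $R^\kappa\le8^\kappa\nu^3$, the running time is fixed-parameter. We have $W\le k\le\kappa^3W$ and $d\le2\kappa\log W$. If there is a clique, the algorithm pays at most
$$\frac{\kappa^3W}{\omega(W)\log W}\cdot2\kappa^2\log W=\frac{2\kappa^5W}{\omega(W)}.$$
This is at most $\gamma$ once $\omega(W)\ge4\kappa^5$.

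(b) Use Lemma 4.7(b) with $b=\lceil6/\varepsilon\rceil$ and $\gamma=\theta^b$. The running time is fixed-parameter because
$$R^\kappa\le2^{O(\kappa^2+(\log\log\nu)^4)}\le2^{O(\kappa^2)}\cdot O(\nu).$$
We have $k=O(\kappa^2\theta^{b+3})$. If there is a clique, the algorithm pays at most
$$k^{1-\varepsilon}\kappa d=O\bigl(\kappa^3\theta^{(b+3)(1-\varepsilon)+2}\bigr)=O(\kappa^3\theta^{b-1}).$$
This is at most $\gamma$ once $\theta$ exceeds a sufficiently large multiple of $\kappa^3$.

Since $n=2k$, replacing $k$ by $n$ in the ratios changes only constants in these estimates. ∎

## 5 Binary Utility Functions

The preceding reductions use many distinct utility values. For binary utilities, we modify the reduction of Dai et al. [9]. Their construction gives every element agent a private house. We remove these houses, so that a subsidized group must contain enough hyperedges to house its own members.

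For a 3-uniform hypergraph, let $\tau$ be the least size of a vertex set that contains more hyperedges than vertices. Put $\tau=\infty$ if there is no such set.

**Lemma 5.1.** *From a 3-uniform hypergraph with $\nu$ vertices and $\mu$ hyperedges, one can construct in polynomial time a binary instance with $n=2\nu+\mu+1$ and*
$$\min\{\tau,\nu\}\le\mathrm{OPT}\le\tau+1.$$

*Proof.* Create an agent for each vertex and $\nu+\mu+1$ dummy agents. We say that an agent *likes* a house if she values it at $1$. The houses are:

- one for each hyperedge, liked exactly by its three vertices;
- $\nu+1$ common houses, liked exactly by the vertex agents;
- $\nu+\mu$ dummy houses, liked exactly by the dummy agents.

For the upper bound, suppose that $\tau$ is finite, and take a set of $\tau$ vertices witnessing it. Among the hyperedges inside this set, choose an inclusion-minimal family $F$ whose union $X$ satisfies $|F|>|X|$. Fix $e\in F$. By minimality and Hall's theorem, $F\setminus\{e\}$ can be matched into $X$. Since $|F|>|X|$, this matching covers $X$.

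Give the agents of $X$ their matched houses, and give $e$ to a dummy agent. Pay each of these $|X|+1$ agents one unit. The other vertex agents take common houses, and the other dummy agents take dummy houses. The agents of $X$ have utility $2$. Everyone else has utility $1$ and likes no subsidized house. The outcome is therefore EF, with total subsidy at most $\tau+1$.

For the lower bound, take an optimal outcome with subsidies in $\{0,1\}$, as provided by Theorem 2.2. Let $Z$ be the set of subsidized agents. There are fewer than $n$ non-dummy houses, so some dummy house is allocated. Some dummy agent has no such house and must belong to $Z$.

Any agent who likes a house held by a member of $Z$ needs utility $2$, and so belongs to $Z$. If a member of $Z$ holds a common or dummy house, this gives $|Z|\ge\nu$. Otherwise, the $|Z|$ houses held by $Z$ are hyperedges contained in the set of vertex agents of $Z$. That set has size less than $|Z|$, so $\tau<|Z|$. ∎

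We use the 3-uniform case of the conjecture on which [9] relies.

**Conjecture 5.2 (Dense versus Random; Chlamtáč et al. [5, Conjecture 1.5]).** *Fix $0<\beta<\alpha<2$, and let $s^{1+\beta}\le\nu^{(1+\alpha)/2}$. No polynomial-time algorithm distinguishes, with high probability, the following hypergraphs on $\nu$ vertices:*

- *a random one, containing each triple independently with probability $\nu^{\alpha-2}$;*
- *an adversarial one, whose densest subhypergraph on $s$ vertices has average degree $s^\beta$.*

**Theorem 5.3.** *Under Conjecture 5.2, for every fixed $\varepsilon\in(0,1)$, there is no polynomial-time $n^{1-\varepsilon}$-approximation for binary utilities.*

*Proof.* Set $\alpha=\varepsilon/5$, $\beta=\alpha/2$ and $s=\lceil\nu^\alpha\rceil$. These are admissible for large $\nu$. Given an approximation algorithm, answer "dense" if $\mu>\nu^{1+\alpha}$, or if the algorithm pays at most $\nu^{1-2\alpha}$ on the instance of Lemma 5.1.

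In the adversarial case, some $s$ vertices contain $s^{1+\beta}/3>s$ hyperedges, so $\mathrm{OPT}\le s+1$. If $\mu\le\nu^{1+\alpha}$, the algorithm pays at most
$$n^{1-\varepsilon}(s+1)=O(\nu^{1+2\alpha-\varepsilon})=O(\nu^{1-3\alpha}).$$
Thus we answer correctly for large $\nu$.

In the random case, $\mu\le\nu^{1+\alpha}$ with high probability by Chebyshev's inequality. For $1\le j\le\nu^{1-2\alpha}$, the probability that some $j$ vertices contain at least $j$ hyperedges is at most
$$\binom\nu j\binom{j^3}{j}\nu^{(\alpha-2)j}\le(e^2j\nu^{\alpha-1})^j\le(e^2\nu^{-\alpha})^j.$$
The sum over $j$ is $o(1)$. Hence $\mathrm{OPT}\ge\min\{\tau,\nu\}>\nu^{1-2\alpha}$ with high probability, and we again answer correctly. ∎

## 6 Conclusion and Open Problems

With general utilities, minimum subsidies can be computed in polynomial time for every fixed number of types, and they admit a fixed-parameter approximation scheme. Under the assumptions stated above, the exact algorithm needs an exponent linear in $k$, and the polynomial-time approximation threshold has order $k/\log k$.

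We do not determine the best constant in that exponent. We also leave open whether the lower bound of Theorem 4.8(a) follows from $\mathrm{FPT}\ne\mathrm W[1]$ alone, and whether it holds for binary utilities.

## Appendix A: Missing Proof in Section 3

**Proof of Lemma 3.5.** Create two houses $o^+$ and $o^-$ for every option $o$, and number all houses $h_1,\dots,h_m$. Since each player has at least $d_t$ options, $m\ge n$. Put
$$\Delta=2\gamma+1,\qquad D=(m+1)\Delta.$$
If $o$ is an option of $t$, set
$$v_t(o^+)=\lambda(o)D+c(o),\qquad v_t(o^-)=\lambda(o)D.$$
If $h_j$ belongs to an option $o$ of another player, call it *foreign* to $t$ and set
$$v_t(h_j)=\rho_t(o)D-j\Delta.$$

For a fixed type, the foreign values are distinct positive multiples of $\Delta$, and none is a multiple of $D$. Every other value exceeds a multiple of $D$ by at most $\gamma$. This gives the following separation property:

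> If the values of two distinct houses for type $t$ differ by at most $\gamma$, then both belong to options of $t$ at the same level.

In particular, distinct players receive distinct utility functions.

*Part 1.* Give the agents of type $t$ both houses of each option chosen by $t$, and pay $c(o)$ to the holder of $o^-$. Either $t$ chooses a single option or all her chosen options have cost zero. Hence all agents of type $t$ have the same final utility, which is at least $\lambda_tD$. An allocated foreign house together with its subsidy is worth at most $\lambda_tD-\Delta+\gamma<\lambda_tD$ to them. The outcome is EF, and its total subsidy is the cost of the selection.

*Part 2.* Take an EF outcome with total subsidy at most $\gamma$. Agents of one type have equal final utilities, so the values of their houses differ by at most $\gamma$. Each type has at least two agents. By the separation property, the $2d_t$ houses held by type $t$ belong to options of $t$ at one level $\lambda_t$. They come from at least $d_t$ options, of which we choose $d_t$.

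The final utility of type $t$ is at most $\lambda_tD+2\gamma$. If a chosen option $o$ of another player had $\rho_t(o)\ge\lambda_t+1$, then an allocated house of $o$ would be worth at least
$$(\lambda_t+1)D-m\Delta=\lambda_tD+\Delta>\lambda_tD+2\gamma$$
to type $t$. This contradicts envy-freeness, so the chosen options form a selection.

Finally, suppose that a chosen option $o$ has positive cost. It is its player's only option at that level, so the corresponding type holds exactly $o^+$ and $o^-$. The holder of $o^-$ receives at least $c(o)$. The cost of the selection is therefore at most the total subsidy. ∎

## Appendix B: Missing Proofs in Section 4

**Proof of Lemma 4.2.** Let $\mathbf A'$ be the given allocation and $S$ its set of houses. Let $q(h)$ be the subsidy paid with $h\in S$. For $h\in S$, define
$$\sigma_i(h)=\max_{h'\in S}\bigl(v_i(h')+q(h')\bigr)-v_i(h)-q(h)\ \ge0.$$
Since the given outcome is EF for $v'$, we have $\sigma_i(A_i')\le2$.

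Compute a perfect matching $\mathbf A$ between $N$ and $S$ of maximum weight under $v$. It is EFable by Theorem 2.2. It also minimizes $\sum_i\sigma_i(A_i)$ over perfect matchings, so this sum is at most $2n$. Its envy graph satisfies
$$w(i,j)=\sigma_i(A_i)-\sigma_i(A_j)+q(A_i)-q(A_j)\le\sigma_i(A_i)+q(A_i)-q(A_j).$$
Summing along a simple path from $i$ and using $q\ge0$ gives $\ell(i)\le q(A_i)+2n$. Hence $\sum_i\ell(i)\le C+2n^2$. ∎

**Proof of Lemma 4.7(a).** Form each $\Gamma(x)$ from $d$ independent uniform samples of $[W]$. Choose all values $\varphi_s(x)\in[R]$ independently and uniformly.

For a fixed $X$ with $|X|\le W/2$, each vertex belongs to $V(X)$ independently with probability at most $2^{-d}$. Thus the probability that $|V(X)|\ge W$ for some such $X$ is at most
$$2^W(\nu2^{-d})^W\le2^{-W}.$$

A single $\varphi_s$ fails to be injective on a fixed set of at most $W$ vertices with probability at most $W^2/R=1/W$. There are at most $\nu^W\le W^{\kappa W}$ nonempty sets of this size. The probability that all $T$ maps fail on one of them is at most $W^{\kappa W-T}=W^{-W}$.

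If neither event occurs, the encoding is $(W/2)$-safe. The two probabilities sum to less than $1/3$ when $W\ge4$. ∎

**Proof of Lemma 4.7(b).** We use the expanders of Guruswami, Umans and Vadhan [12, Theorem 3.3]. For a power of two $q$ and integers $a,b\ge1$ and $\theta\ge2$, they give maps $\psi_y:\mathbb F_q^a\to\mathbb F_q^b$, indexed by $y\in\mathbb F_q$, such that
$$\sum_{y\in\mathbb F_q}|\psi_y(S)|\ge\bigl(q-(a-1)(\theta-1)b\bigr)|S|\qquad\text{whenever }|S|\le\theta^b.\tag{2}$$
The maps can be evaluated deterministically in time $\operatorname{poly}(a,b,\theta,q)$. The irreducible polynomials that they need can be found within this bound in characteristic two [18].

Set $a=\lceil\log\nu\rceil$, so that $\theta=a^b$, and put $\gamma=\theta^b$. Let $q$ be the least power of two with $q\ge2ab\theta$. Identify $V$ with a subset of $\{0,1\}^a$, and define
$$\Gamma(x)=\{(y,\psi_y(x)):y\in\mathbb F_q\}.$$
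Then $d=q=O(\theta^{1+1/b})$ and $\gamma\le W=q^{b+1}=O(\theta^{b+3})$. By (2), the sets $\Gamma(x)$ of any $\gamma$ vertices have a union of size at least $q\gamma/2>\gamma$. Hence $|X|\le\gamma$ implies $|V(X)|<\gamma$.

For the hash functions, let $b'=\lceil\log\gamma\rceil$, and let $q'$ be the least power of two with $q'\ge ab'\gamma$. Apply (2) with $(q',a,b',2)$ in place of $(q,a,b,\theta)$, and call the resulting maps $\varphi_y$. Every $S\subseteq V$ with $|S|\le\gamma$ satisfies
$$\sum_{y\in\mathbb F_{q'}}\bigl(|S|-|\varphi_y(S)|\bigr)\le(a-1)b'\gamma<q'.$$
The $q'$ summands are nonnegative integers, so one of them is zero. The corresponding map is injective on $S$, and the encoding is $\gamma$-safe. Finally, $T=q'=O(\theta^{b+2})$ and $R=(q')^{b'}=2^{O((\log a)^2)}$, as required. ∎
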